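\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A Short Proof That the Simple Random Walk\\ Is the Optimal Markov Patrol on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot patrols a line of $n\geq3$ nodes according to a Markov chain on those nodes. An intruder who knows the chain and sees the robot needs $\tau\geq n-1$ steps to complete an attack at any node. Duan, Paccagnan and Bullo proved that the reflecting simple random walk maximizes the worst-case capture probability, under the conjecture that the maximizer is unique. We first give a short elementary proof of their theorem, in which the central symmetry comes from counting runs in a row of random arrows. We then prove the conjecture, using Pr\'ekopa's theorem and a classical singular value inequality. Hence the simple random walk is the unique optimal Markov chain for all $n\geq3$ and $\tau\geq n-1$.
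\end{abstract}

\begin{IEEEkeywords}
Patrolling, Stackelberg game, birth-and-death chains, hitting times, log-concavity
\end{IEEEkeywords}

\section{Introduction}

\subsubsection*{Problem description and motivation}
A robot guarding a corridor must reach either end quickly, and a bias toward one end leaves the other exposed. It is therefore natural to guess that, against an intruder who observes the robot, the best memoryless patrol tosses a fair coin at every interior node and turns back at the ends. Mirror symmetry does not justify this guess: a patrol that drifts away from the middle on both sides is also mirror symmetric. The purpose of this paper is to prove the guess by short arguments.

\subsubsection*{Related work}
Patrolling games with an observing intruder were studied by Basilico \emph{et al.}~\cite{BGA} and by Asghar and Smith~\cite{AS}. Duan \emph{et al.}~\cite{DPB} analyzed complete, star and line graphs. Their main result \cite[Theorem~11]{DPB} identifies the optimal chain on the line, assuming that it is unique \cite[Conjecture~1]{DPB}. They verified the assumption for $n=3$ and for $\tau\in\{n-1,n\}$. Their proof restricts the intruder to the end nodes, eliminates self loops by inductions on $\tau$, and derives a hidden symmetry from a simultaneous induction on two identities between characteristic polynomials. John \emph{et al.} later considered node-dependent attack durations~\cite{JDDMB} and lifted chains~\cite{JDMB}. We know of no other proof of the line graph theorem and of no earlier proof of the conjecture.

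The tools used here are classical. The spectral formula for passage times of birth-and-death chains goes back to Karlin and McGregor~\cite{KM}; see Fill~\cite{Fill} for discrete time. Boland \emph{et al.}~\cite{BEP} compared sums of geometric variables by majorization. The use of Pr\'ekopa's theorem in logarithmic coordinates for such comparisons is taken from Yu~\cite{Yu}, who builds on Karlin and Rinott~\cite{KR}.

\subsubsection*{Contributions}
For a line with $n\geq3$ nodes and a common attack duration $\tau\geq n-1$, we do the following.
\begin{enumerate}
\item We reprove \cite[Theorem~11]{DPB} from first principles. The three-step plan is that of~\cite{DPB}, but none of its inductions is needed. Self loops are removed by deleting pauses from a trajectory, and one counting identity replaces \cite[Appendix~A]{DPB}.
\item We prove \cite[Conjecture~1]{DPB}, so that the theorem becomes unconditional. To do so we bound the product of the two end-to-end capture probabilities, as \cite[Remark~12]{DPB} did for $\tau=n-1$.
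\end{enumerate}

\subsubsection*{Paper organization}
Sections~\ref{sec:prelim} and~\ref{sec:problem} contain the background and the game. The entire proof of the theorem of~\cite{DPB} is in Section~\ref{sec:short}. Section~\ref{sec:unique} removes the uniqueness assumption.

\subsubsection*{Notation}
We write $I$ for the identity matrix, $e_j$ for the $j$-th coordinate vector, and $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$ for the singular values of a matrix $X$. By convention $0^0=1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hitting times}
For a Markov chain $(X_k)_{k\geq0}$ with transition matrix $P=(p_{ij})$ and $X_0=i$, put
\[
T_{ij}=T_{ij}(P)=\inf\{k\geq1: X_k=j\}.
\]
In particular, $T_{ii}$ is a return time.

\subsection{Two classical inequalities}
The following results are used only in Section~\ref{sec:unique}.

\emph{Pr\'ekopa's theorem}~\cite{Prekopa}. If $f:\real^a\times\real^b\to[0,\infty)$ is log-concave, then so is $u\mapsto\int f(u,y)\,dy$.

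\emph{The Weyl--Horn inequality}~\cite[Section~3.3]{HJ}. For $N\times N$ matrices $X,Y$ and $k\leq N$, the product of the $k$ largest moduli of eigenvalues of $XY$ is at most $\prod_{j=1}^k\sigma_j(X)\sigma_j(Y)$.

\section{Problem formulation}\label{sec:problem}

The nodes of the line are $1,\dots,n$. A \emph{strategy} is a row-stochastic $n\times n$ matrix $P$ with $p_{ij}=0$ whenever $|i-j|>1$. Self loops are allowed. Having seen $P$, the intruder waits until the robot is at a node $i$ of its choice and then attacks a node $j$. It is caught if $T_{ij}\leq\tau$.

\begin{problem}\label{prob}
Given integers $n\geq3$ and $\tau\geq n-1$, maximize
\[
J(P)=\min_{1\leq i,j\leq n}\PP(T_{ij}(P)\leq\tau)
\]
over all strategies $P$.
\end{problem}

These bounds on $n$ and $\tau$ are assumed throughout. They include the range $n-1\leq\tau\leq2n-3$ of~\cite{DPB}. For $\tau<n-1$ the robot cannot cross the line in time, and $J$ vanishes identically.

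The \emph{simple random walk} $P^*$ is the strategy with
\[
p^*_{12}=p^*_{n,n-1}=1,\qquad p^*_{i,i\pm1}=\tfrac12\quad(1<i<n).
\]

\section{Strategy dominance and the optimal strategy}\label{sec:short}

\subsection{Dominance for the two players}

\begin{lemma}[Attacks at the ends]\label{lem:ends}
Every strategy satisfies
\[
J(P)=\min\{\PP(T_{1n}\leq\tau),\,\PP(T_{n1}\leq\tau)\}.
\]
This value is positive if and only if $P$ is irreducible.
\end{lemma}
\begin{proof}
If $P$ is reducible, one end cannot be reached from the other, and both sides vanish. Otherwise the two direct crossings make the right side positive. By the strong Markov property, $T_{1n}$ is a sum of independent copies of $T_{12},\dots,T_{n-1,n}$. There are at least two summands, each at least $1$. Hence $T_{1n}$ stochastically dominates every $T_{ij}$ with $i<j$ and every $1+T_{i-1,i}$. Likewise $T_{n1}$ dominates every $T_{ij}$ with $i>j$ and every $1+T_{i+1,i}$. Finally, given the first step, $T_{ii}$ has the law of $1$, $1+T_{i-1,i}$ or $1+T_{i+1,i}$.
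\end{proof}

For irreducible $P$, define the strategy $\hat P$ by $\hat p_{ii}=0$ and $\hat p_{ij}=p_{ij}/(1-p_{ii})$ for $j\neq i$.

\begin{lemma}[Removal of self loops]\label{lem:loops}
If $P$ is irreducible and $i\neq j$, then $\PP(T_{ij}(\hat P)\leq\tau)\geq\PP(T_{ij}(P)\leq\tau)$. Consequently $J(\hat P)\geq J(P)$.
\end{lemma}
\begin{proof}
Delete from a trajectory of $P$ the steps at which the robot stays put. What remains is a trajectory of $\hat P$, and it reaches $j$ no later. Now apply Lemma~\ref{lem:ends}.
\end{proof}

\subsection{A symmetry of the hitting times}

Call a strategy \emph{loopless} if it is irreducible and has zero diagonal. Such a strategy $P$ has $p_{12}=p_{n,n-1}=1$ and is determined by the numbers
\[
x_i=p_{i,i+1}\in(0,1),\qquad 1<i<n.
\]
Let $\bar P$ be the loopless strategy with parameters $1-x_i$. The order of the nodes is kept, so $\bar P$ is in general not the mirror image of $P$.

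\begin{lemma}[Exchange of the two crossings]\label{lem:sym}
If $P$ is loopless, then $T_{n1}(P)$ and $T_{1n}(\bar P)$ have the same law. Consequently $J(\bar P)=J(P)$.
\end{lemma}
\begin{proof}
Let $A$ be $P$ without its last row and column. For $0\leq z\leq1$, Cramer's rule for the tridiagonal matrix $I-zA$ gives
\begin{equation}\label{eq:gf}
\begin{split}
\EE z^{T_{1n}}&=\big[(I-zA)^{-1}\big]_{1,n-1}\,z\,p_{n-1,n}\\
&=\frac{z^{n-1}\prod_i x_i}{\det(I-zA)}.
\end{split}
\end{equation}
Let each node independently point an arrow at a neighbor, chosen according to its row of $P$. Call an edge \emph{mutual} if its two nodes point at each other, and let $L$ be the number of mutual edges of the path $1,\dots,n-1$. Then
\begin{align*}
\det(I-zA)&=\sum_{S}(-z^2)^{|S|}\prod_{\{i,i+1\}\in S}p_{i,i+1}p_{i+1,i}\\
&=\EE(1-z^2)^{L},
\end{align*}
where $S$ ranges over the sets of pairwise disjoint edges of that path. The first equality is the Leibniz expansion. The second is the binomial theorem, since mutual edges are always disjoint and the product is the probability that all edges of $S$ are mutual.

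Node $1$ points right, so $L$ is the number of maximal runs of left arrows among the nodes $2,\dots,n-1$. Let $R$ be the number of maximal runs of right arrows among the same nodes. Reading the line from either end, we obtain
\[
\EE z^{T_{1n}}=\frac{z^{n-1}\prod_i x_i}{\EE(1-z^2)^{L}},\quad
\EE z^{T_{n1}}=\frac{z^{n-1}\prod_i(1-x_i)}{\EE(1-z^2)^{R}}.
\]
Replacing each $x_i$ by $1-x_i$ amounts to flipping all interior arrows. This exchanges $L$ with $R$, and hence exchanges the two formulas. Lemma~\ref{lem:ends} then gives $J(\bar P)=J(P)$.
\end{proof}

\subsection{Optimal solution}

\begin{theorem}[Line graph theorem of Duan, Paccagnan and Bullo]\label{thm:DPB}
Let $n\geq3$ and $\tau\geq n-1$. If Problem~\ref{prob} has a unique optimal strategy, then that strategy is $P^*$.
\end{theorem}
\begin{proof}
The optimal strategy $P$ is irreducible by Lemma~\ref{lem:ends}. Lemma~\ref{lem:loops} and uniqueness give $P=\hat P$, so $P$ is loopless. Lemma~\ref{lem:sym} and uniqueness give $P=\bar P$, so every $x_i$ equals $\frac12$.
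\end{proof}

\begin{remark}[The other theorems of~\cite{DPB}]
The bound $J(P)\leq\tau/n$, valid on any graph \cite[Theorem~4]{DPB}, also has a short proof. Indeed, $\sum_j\PP(T_{ij}\leq\tau)$ is the expected number of distinct nodes among $X_1,\dots,X_\tau$, which is at most $\tau$.

On a star with center $1$ and $\tau\geq2$ \cite[Theorem~10]{DPB}, let $P$ be irreducible and choose a leaf $j$ with $\hat p_{1j}\leq1/(n-1)$. For any other leaf $i$, deleting pauses gives
\[
\PP(T_{ij}\leq\tau)\leq1-\big(1-\tfrac1{n-1}\big)^{\lfloor\tau/2\rfloor}.
\]
The simple random walk on the star attains this value. From any start it reaches the center within two steps, and it makes at least $\lfloor\tau/2\rfloor$ independent uniform visits to leaves within $\tau$ steps.
\end{remark}

\section{Uniqueness of the optimal strategy}\label{sec:unique}

To remove the hypothesis of Theorem~\ref{thm:DPB}, we attach to each loopless strategy a vector $\theta$ that determines the law of $T_{1n}$. The capture probability turns out to be log-concave in $\theta$, and the vector of $P^*$ is weakly majorized by the average of the vectors of $P$ and $\bar P$. Put
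\[
N=n-1,\quad r=\lfloor N/2\rfloor,\quad K=\lfloor(\tau-N)/2\rfloor\geq0.
\]
For $\theta\in\real^r$, let $G(\theta)=G_1+\dots+G_r$, where the $G_j$ are independent geometric variables with
\[
\PP(G_j\geq k)=\tanh^{2k}\theta_j,\qquad k=0,1,2,\dots
\]

\subsection{Hitting times and singular values}

Let $P$ be loopless. Its edge conductances are $c_1=1$ and $c_i=c_{i-1}x_i/(1-x_i)$ for $2\leq i\leq N$, so that $x_i=c_i/(c_{i-1}+c_i)$. Let $C=\diag(c_1,\dots,c_N)$, and let $Z$ be the $N\times N$ matrix with ones on the superdiagonal and zeros elsewhere. Define
\begin{gather*}
W=(I+Z)(I-Z)^{-1},\qquad M(P)=C^{1/2}WC^{-1/2},\\
\theta_j(P)=\log\sigma_j(M(P)),\qquad 1\leq j\leq r.
\end{gather*}

\begin{lemma}[Law of the crossing time]\label{lem:law}
If $P$ is loopless, then $\theta_1(P)\geq\dots\geq\theta_r(P)\geq0$, and $T_{1n}(P)$ has the law of $N+2G(\theta(P))$. Moreover, for $1\leq k\leq r$,
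\begin{equation}\label{eq:major}
s_k:=\sum_{j=1}^k\big(\theta_j(P)+\theta_j(\bar P)-2\theta_j(P^*)\big)\geq0.
\end{equation}
\end{lemma}
\begin{proof}
Write $M=M(P)$ and let $A$ be as in~\eqref{eq:gf}. The matrix $D=C+Z^\top CZ$ is diagonal with entries $c_{i-1}+c_i$, where $c_0=0$, and $DA=CZ+Z^\top C$. Therefore
\[
D(I\pm A)=(I\pm Z)^\top C(I\pm Z).
\]
With $B=C^{1/2}(I-Z)$, these two identities read $D(I-A)=B^\top B$ and $D(I+A)=B^\top M^\top MB$. Thus
\[
(I-A)^{-1}(I+A)=B^{-1}M^\top MB,
\]
and the eigenvalues of $A$ are $\tanh\log\sigma_j(M)$, $1\leq j\leq N$, in decreasing order. They are symmetric about $0$, because $\diag((-1)^i)$ conjugates $A$ to $-A$. Hence $\theta_r(P)\geq0$. Since~\eqref{eq:gf} equals $1$ at $z=1$, it becomes
\[
\EE z^{T_{1n}}=z^N\prod_{j=1}^r\frac{1-\tanh^2\theta_j(P)}{1-z^2\tanh^2\theta_j(P)},
\]
which is the generating function of $N+2G(\theta(P))$.

The conductance matrices of $\bar P$ and $P^*$ are $C^{-1}$ and $I$. Hence $M(P^*)=W$, and
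\[
M(P)M(\bar P)^\top=C^{1/2}WW^\top C^{-1/2}
\]
has eigenvalues $\sigma_j(W)^2$. The Weyl--Horn inequality gives~\eqref{eq:major}.
\end{proof}

\subsection{Log-concavity of the capture probability}

\begin{lemma}[Strict convexity]\label{lem:convex}
The function
\[
\psi(\theta)=-\log\PP(G(\theta)\leq K)
\]
is real analytic and strictly convex on $\real^r$. It is invariant under permutations and sign changes of the coordinates.
\end{lemma}
\begin{proof}
The probability is positive and is a symmetric polynomial in the numbers $\tanh^2\theta_j$. This gives analyticity and invariance.

Let $\xi_1,\dots,\xi_r$ be independent exponential variables of mean $1$. Take an independent Poisson process of rate $1$ on $[0,\infty)$, and let $\Gamma$ be its $(K+1)$-st point. The numbers of points in consecutive intervals of lengths $\xi_j\sinh^2\theta_j$ are independent and geometric with means $\sinh^2\theta_j$, as are the $G_j$. Hence
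\begin{align*}
e^{-\psi(\theta)}&=\PP\Big(\sum_j\xi_j\sinh^2\theta_j<\Gamma\Big)\\
&=\PP\Big(\sum_jU_j\cosh^2\theta_j<1\Big),
\end{align*}
where $U_j=\xi_j/(\Gamma+\xi_1+\dots+\xi_r)$. The vector $U$ has the Dirichlet density, proportional to $(1-\sum_ju_j)^K$ on $\{u_j>0,\ \sum_ju_j<1\}$. After the substitution $u_j=e^{y_j}$, we see that $e^{-\psi(\theta)}$ is a constant multiple of
\[
\int_{\real^r}\mathbf{1}_\Omega(\theta,y)\Big(1-\sum_je^{y_j}\Big)^Ke^{y_1+\dots+y_r}\,dy,
\]
where $\Omega=\{(\theta,y):\sum_je^{y_j}\cosh^2\theta_j<1\}$. The set $\Omega$ is convex, since
\[
4e^{y_j}\cosh^2\theta_j=e^{y_j+2\theta_j}+2e^{y_j}+e^{y_j-2\theta_j}.
\]
On $\Omega$ the function $1-\sum_je^{y_j}$ is positive and concave. The integrand is therefore log-concave in $(\theta,y)$, and $\psi$ is convex by Pr\'ekopa's theorem.

If the convexity were not strict, $\psi$ would be affine on a segment, and by analyticity on a whole line. This is impossible, because $e^{-\psi(\theta)}\leq\min_j(1-\tanh^{2K+2}\theta_j)$ shows that $\psi(\theta)\to\infty$ as $\|\theta\|\to\infty$.
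\end{proof}

\subsection{Optimal solution without the uniqueness assumption}

\begin{theorem}[Unique optimal strategy on the line]\label{thm:main}
Let $n\geq3$ and $\tau\geq n-1$. Every strategy $P\neq P^*$ satisfies
\begin{equation}\label{eq:product}
\PP(T_{1n}(P)\leq\tau)\,\PP(T_{n1}(P)\leq\tau)<J(P^*)^2.
\end{equation}
In particular, $P^*$ is the unique optimal strategy in Problem~\ref{prob}.
\end{theorem}
\begin{proof}
Put $\theta^*=\theta(P^*)$. By Lemmas~\ref{lem:ends}, \ref{lem:sym} and~\ref{lem:law}, both crossing probabilities of $P^*$ equal $J(P^*)=e^{-\psi(\theta^*)}$. For reducible $P$ the left side of~\eqref{eq:product} is zero, so two cases remain.

\paragraph*{Loopless strategies}
Put $\theta=\theta(P)$ and $\bar\theta=\theta(\bar P)$. By Lemmas~\ref{lem:sym} and~\ref{lem:law}, the left side of~\eqref{eq:product} is $e^{-\psi(\theta)-\psi(\bar\theta)}$. The vectors $\theta$ and $\bar\theta$ cannot both equal $\theta^*$, because
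\[
\PP(T_{1n}=N)\,\PP(T_{n1}=N)=\prod_ix_i(1-x_i)
\]
is strictly smaller for $P$ than for $P^*$.

Let $g=\nabla\psi(\theta^*)$ and $g_{r+1}=0$. For $k<r$, the function $t\mapsto\psi(\theta^*+t(e_k-e_{k+1}))$ is convex and symmetric about $(\theta^*_{k+1}-\theta^*_k)/2\leq0$. Its derivative at $0$, namely $g_k-g_{k+1}$, is thus nonnegative. Similarly $t\mapsto\psi(\theta^*+te_r)$ is symmetric about $-\theta_r^*\leq0$, so $g_r\geq0$. Strict convexity, summation by parts and~\eqref{eq:major} now give
\begin{align*}
\psi(\theta)+\psi(\bar\theta)-2\psi(\theta^*)&>g^\top(\theta+\bar\theta-2\theta^*)\\
&=\sum_{k=1}^r(g_k-g_{k+1})s_k\geq0,
\end{align*}
which is~\eqref{eq:product}.

\paragraph*{Irreducible strategies with a self loop}
Suppose $p_{vv}>0$. After reflecting the line if necessary, we may assume $v\neq n$. With positive probability the robot walks straight from $1$ to $n$, except for a pause of $\tau$ steps at $v$. In the coupling of Lemma~\ref{lem:loops}, this event gives $T_{1n}(\hat P)\leq\tau<T_{1n}(P)$. So passing from $P$ to $\hat P$ strictly increases the first factor in~\eqref{eq:product} and does not decrease the second, which is positive. The product for $\hat P$ is at most $J(P^*)^2$, either because $\hat P=P^*$ or by the first case.
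\end{proof}

\section{Conclusion}
The line graph theorem of~\cite{DPB} follows from two comparisons of hitting times and the identity $\det(I-zA)=\EE(1-z^2)^L$. A convexity argument shows that its uniqueness hypothesis holds whenever $n\geq3$ and $\tau\geq n-1$. Both results concern Markov chains on the nodes and a common attack duration. Patrols with memory, such as the back-and-forth sweep, and node-dependent durations are outside their scope.

\end{document}
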